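# Will You Ever Know Your Machine? A Short Martingale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Véricourt and Gurkan (2023) study a decision maker who supervises a machine of one of two types, better or worse, and updates her belief about its type only when she acts. Her signal and the machine's are binary, informative and conditionally independent. When they conflict, she would strictly prefer to follow a machine known to be better and to overrule one known to be worse. In this setting, her belief may oscillate forever if the machine is better, and may converge to a random limit if it is worse. We give a short, self-contained proof of both theorems, including the critical cases. The main step is a one-period inequality that turns a power of the odds into a bounded submartingale. This removes the need to analyze intermediate beliefs.

## 1. Introduction

A decision maker (DM) who checks a machine only when she acts lets her opinion of the machine select the evidence she sees. Theorems 3 and 4 of de Véricourt and Gurkan (2023) determine where this leads. Her log-odds move as one random walk when she distrusts the machine and as another when she trusts it. The difficulty lies between these two regions, where the drift may point either way.

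The original proof, in Appendix B of their electronic companion, follows the belief through this middle region. It separates two orderings of the decision thresholds and the possible signs of the middle drift. It then combines nested sequences of stopping times, repeated Borel–Cantelli arguments and the fluctuation theory of random walks.

We never compute the middle drift. Let $Z_t$ be a positive process that is a supermartingale while it is small, and that always has a fixed chance of shrinking by a fixed factor. Then $e^{-NZ_t}$ is a submartingale *everywhere* once $N$ is large. Applied to a power of the odds, this shows at once that the belief converges and that the corresponding endpoint has positive probability. A second short lemma rules out the endpoints that do not attract. The only martingale theorem needed is the convergence of nonnegative supermartingales.

**Related literature.** The log-odds process is a variant of the oscillating random walk of Kemperman (1974). Drift criteria for processes of this kind go back to Lamperti (1960), and Bottazzi and Dindo (2022) develop them for bounded increments on the line. Our Lemma 3 is the standard argument from that tradition. Dai et al. (2026) classify beliefs under Thompson sampling in a similar way, by the signs of two drifts.

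The closest method is that of Frick et al. (2023), from whom we take the idea that a small power of the odds is a supermartingale near an attracting belief. In learning models, local stability is usually established first and extended by a separate global argument (see also Smith and Sørensen 2000, Bohren and Hauser 2021). Here that route would require three steps: a bound on the probability of staying near an endpoint, a run of signals that leads there, and a zero–one law. Lemma 2 replaces all three. Exponential test functions are themselves classical, both for extinction of branching processes (Athreya and Ney 1972) and for absorption in learning models (Norman 1968). Our contribution is to combine the two devices so that a single inequality covers all beliefs. No result from these works is used in the proofs.

## 2. Model and Results

We restate the model and the theorems from the electronic companion, and list every assumption we use. Write $\bar x=1-x$. All parameters, including the prior $b_0$, lie in $(0,1)$.

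The machine has type $\Gamma\in\{\mathsf B,\mathsf W\}$. Under $\mathbb P^\Gamma$, the tasks $(\Theta_t,S^{\mathsf H}_t,S^{\mathsf M}_t)$, $t\ge1$, are i.i.d., and $\mathcal F_t$ is generated by the first $t$ of them. The state $\Theta_t\in\{\mathsf A,\mathsf{NA}\}$ equals $\mathsf A$ with probability $p$. The human and machine signals take values in $\{+,-\}$ and are independent given the state. The human signal is $+$ with probability $\alpha^{\mathsf H}$ in state $\mathsf A$, and $-$ with probability $\beta^{\mathsf H}$ in state $\mathsf{NA}$. The machine's corresponding accuracies are $\alpha^\Gamma$ and $\beta^\Gamma$.

Before task $t$, the DM assigns probability $b_{t-1}$ to $\Gamma=\mathsf B$. She acts if and only if her posterior probability of $\mathsf A$, given both signals and $b_{t-1}$, is at least $r$. If she acts, she observes $\Theta_t$ and applies Bayes' rule. Otherwise her belief is unchanged. Thus $L_t\triangleq\log(b_t/\bar b_t)$ satisfies

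$$
L_t=L_{t-1}+1_{\{\text{DM acts on task }t\}}\,\ell(\Theta_t,S^{\mathsf M}_t),\qquad
\ell(\theta,s)\triangleq\log\frac{\mathbb P^{\mathsf B}(S^{\mathsf M}=s\mid\Theta=\theta)}{\mathbb P^{\mathsf W}(S^{\mathsf M}=s\mid\Theta=\theta)}.
$$

The jumps of $L_t$ are bounded by $C\triangleq\max|\ell|$.

Let $\pi^\Gamma(s^{\mathsf H},s^{\mathsf M})\triangleq\mathbb P^\Gamma(\Theta=\mathsf A\mid s^{\mathsf H},s^{\mathsf M})$. We assume:

- *Informativeness.* A positive signal favors $\mathsf A$; that is, $\alpha^i>\bar\beta^i$ for $i\in\{\mathsf H,\mathsf B,\mathsf W\}$.
- *Substitution.* $\pi^{\mathsf B}(+,-)<r<\pi^{\mathsf B}(-,+)$ and $\pi^{\mathsf W}(-,+)<r<\pi^{\mathsf W}(+,-)$.
- *Ordering.* $\alpha^{\mathsf B}>\alpha^{\mathsf W}$ and $\beta^{\mathsf B}>\beta^{\mathsf W}$.

The strict inequalities in Substitution place the DM's decision thresholds inside $(0,1)$, as the original proofs require. Section 6 shows what remains true without Ordering. Define

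$$
u\triangleq\log\frac{\alpha^{\mathsf B}}{\alpha^{\mathsf W}}>0,\qquad
v\triangleq\log\frac{\bar\beta^{\mathsf W}}{\bar\beta^{\mathsf B}}>0,\qquad
p^\Gamma\triangleq\frac{\bar\beta^\Gamma v}{\alpha^\Gamma u+\bar\beta^\Gamma v}.
$$

Under these assumptions, the following results hold for every prior. They are Theorems 3 and 4 of de Véricourt and Gurkan (2023).

**THEOREM 1 (Better machine).** *Let $\Gamma=\mathsf B$. If $p>p^{\mathsf B}$, then $b_t\to1$ almost surely. If $p\le p^{\mathsf B}$, then $b_t$ oscillates and is recurrent: almost surely, $\liminf b_t=0$, $\limsup b_t=1$, and $L_t$ visits every closed interval of length $C$ infinitely often.*

**THEOREM 2 (Worse machine).** *Let $\Gamma=\mathsf W$. If $p\le p^{\mathsf W}$, then $b_t\to0$ almost surely. If $p>p^{\mathsf W}$, then $b_t$ converges almost surely to a Bernoulli random variable that takes both values $0$ and $1$ with positive probability.*

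Section 5 extends the recurrence in Theorem 1 to every interval of positive length that the belief can reach.

## 3. No-Interaction and No-Overriding Benchmarks

From each of the two benchmark rules we need only a one-period calculation.

**No interaction.** If the DM acts exactly when $S^{\mathsf H}=+$, the jump of $L_t$ is $R^{\mathsf H}\triangleq1_{\{S^{\mathsf H}=+\}}\ell(\Theta,S^{\mathsf M})$. Given $(\Theta,S^{\mathsf H})$, the variable $e^{R^{\mathsf H}}$ is either $1$ or a likelihood ratio for $S^{\mathsf M}$. Therefore

$$
\mathbb E^{\mathsf W}\big[e^{R^{\mathsf H}}\big]=1=\mathbb E^{\mathsf B}\big[e^{-R^{\mathsf H}}\big].\tag{1}
$$

**No overriding.** If the DM acts exactly when $S^{\mathsf M}=+$, the jump is $R^{\mathsf M}\triangleq1_{\{S^{\mathsf M}=+\}}\ell(\Theta,S^{\mathsf M})$. Its mean is

$$
m^\Gamma\triangleq\mathbb E^\Gamma[R^{\mathsf M}]=p\,\alpha^\Gamma u-\bar p\,\bar\beta^\Gamma v,\tag{2}
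$$

which has the sign of $p-p^\Gamma$. The function $\kappa\mapsto\mathbb E^\Gamma[e^{-\kappa R^{\mathsf M}}]$ has value $1$ and slope $-m^\Gamma$ at zero. Hence, if $p>p^\Gamma$, we may fix $\kappa>0$ with

$$
\mathbb E^\Gamma\big[e^{-\kappa R^{\mathsf M}}\big]\le1.\tag{3}
$$

## 4. Main Set-up

We begin with the three properties of the decision rule that the proof uses.

**LEMMA 1.** *The DM always acts when both signals are positive. Moreover, there is $h\ge C$ such that she follows the no-interaction rule when $L_{t-1}<-h$ and the no-overriding rule when $L_{t-1}>h$.*

*Proof of Lemma 1.* By Informativeness, $\pi^\Gamma$ increases when either signal changes from $-$ to $+$. Substitution then gives $\pi^\Gamma(-,-)<r<\pi^\Gamma(+,+)$ for both types. The DM's posterior is a weighted average of $\pi^{\mathsf B}$ and $\pi^{\mathsf W}$, so she follows the signals whenever they agree. The weight on $\pi^{\mathsf B}$ tends to $1$ as $b_{t-1}\to1$ and to $0$ as $b_{t-1}\to0$. By Substitution, she thus resolves conflicts in favor of the machine for $b_{t-1}$ near $1$, and in favor of her own signal for $b_{t-1}$ near $0$. Q.E.D.

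In particular, the task $(\mathsf A,+,+)$ always raises $L_t$ by $u$, and the task $(\mathsf{NA},+,+)$ always lowers it by $v$. So for some $q\in(0,1)$ and all $t$,

$$
\mathbb P^\Gamma(L_{t+1}=L_t+u\mid\mathcal F_t)\ge q,\qquad
\mathbb P^\Gamma(L_{t+1}=L_t-v\mid\mathcal F_t)\ge q.\tag{4}
$$

Both tasks occur infinitely often in an i.i.d. sequence. Hence, almost surely,

$$
L_t\text{ has no finite limit.}\tag{5}
$$

The next two lemmas concern any nonnegative, integrable, adapted process $Z_t$ with constant $Z_0$. They use the fact that a nonnegative supermartingale converges almost surely to a finite limit (Durrett 2019, Theorem 4.2.12).

**LEMMA 2.** *Let $z>0$ and $q,\rho\in(0,1)$. Suppose that, for each $t$, almost surely at least one of the following holds:*

*(a) $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t$;*

*(b) $Z_t\ge z$ and $\mathbb P(Z_{t+1}\le\rho Z_t\mid\mathcal F_t)\ge q$.*

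*Then $Z_t$ converges almost surely in $[0,\infty]$, and its limit is finite with positive probability.*

*Proof of Lemma 2.* Choose $N>0$ so that $qe^{N(1-\rho)z}=1$. Where (a) holds, Jensen's inequality gives

$$
\mathbb E[e^{-NZ_{t+1}}\mid\mathcal F_t]\ge e^{-N\mathbb E[Z_{t+1}\mid\mathcal F_t]}\ge e^{-NZ_t}.
$$

Where (b) holds, we discard all outcomes except those with $Z_{t+1}\le\rho Z_t$:

$$
\mathbb E[e^{-NZ_{t+1}}\mid\mathcal F_t]\ge qe^{-N\rho Z_t}=qe^{N(1-\rho)Z_t}\,e^{-NZ_t}\ge e^{-NZ_t}.
$$

So $e^{-NZ_t}$ is a submartingale with values in $[0,1]$. It converges almost surely, and by bounded convergence its limit has mean at least $e^{-NZ_0}>0$. Q.E.D.

**LEMMA 3.** *Suppose that $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t$ on $\{Z_t>z\}$ for each $t$. Then, almost surely on the event that $Z_t>z$ for all large $t$, the process $Z_t$ has a finite limit.*

*Proof of Lemma 3.* For each $n$, the process $Z_t1_{\{Z_n>z,\dots,Z_t>z\}}$, $t\ge n$, is a nonnegative supermartingale, so it has a finite limit. On the stated event it coincides with $Z_t$ for some $n$. Q.E.D.

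We now apply each of these lemmas twice.

**LEMMA 4.**

1. *If $\Gamma=\mathsf W$, then $b_t$ converges almost surely to $0$ or $1$, and to $0$ with positive probability.*
2. *If $p>p^\Gamma$, then $b_t$ converges almost surely to $0$ or $1$, and to $1$ with positive probability.*
3. *If $\Gamma=\mathsf B$, then almost surely $L_t\ge-h$ infinitely often.*
4. *If $p\le p^\Gamma$, then almost surely $L_t\le h$ infinitely often.*

*Proof of Lemma 4.* For Part 1, apply Lemma 2 with $Z_t=e^{L_t}$, $z=e^{-h}$ and $\rho=e^{-v}$. For Part 2, apply it with $Z_t=e^{-\kappa L_t}$, $z=e^{-\kappa h}$ and $\rho=e^{-\kappa u}$. On $\{Z_t<z\}$, condition (a) follows from Lemma 1 together with (1) or (3), respectively. On $\{Z_t\ge z\}$, condition (b) follows from (4). By (5), the limit of $Z_t$ is $0$ or $\infty$, so it is $0$ with positive probability.

For Part 3, apply Lemma 3 with $Z_t=e^{-L_t}$ and $z=e^h$. For Part 4, apply it with $Z_t=\max(L_t,0)$ and $z=h$. The hypothesis follows from Lemma 1 together with (1) or (2), respectively. In the latter case, $h\ge C$ ensures that $Z_{t+1}=L_{t+1}$ whenever $Z_t>h$. If $Z_t>z$ for all large $t$, then $L_t$ has a finite limit, which (5) excludes. Q.E.D.

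*Proof of Theorem 1.*

**Step 1.** Let $p>p^{\mathsf B}$. By Part 2 of Lemma 4, $b_t$ tends to $0$ or $1$. Part 3 excludes $0$.

**Step 2.** Let $p\le p^{\mathsf B}$. By Parts 3 and 4 of Lemma 4 and by (5), $L_t$ almost surely has no limit in $[-\infty,\infty]$. Fix an integer $k$, and stop the process $e^{-L_t}$ when $L_t$ first exceeds $k$. By (4), the stopped process satisfies condition (b) of Lemma 2 before it stops, with $z=e^{-k}$ and $\rho=e^{-u}$. Afterwards it is constant and satisfies (a). It therefore converges in $[0,\infty]$. Since $L_t$ has no limit, the process must have stopped. As $k$ is arbitrary, $\limsup L_t=\infty$.

The same argument with $e^{L_t}$ and $\rho=e^{-v}$ gives $\liminf L_t=-\infty$. Finally, the jumps are at most $C$, so $L_t$ cannot cross a closed interval of length $C$ without visiting it. Q.E.D.

*Proof of Theorem 2.* By Part 1 of Lemma 4, $b_t$ tends to $0$ or $1$, and to $0$ with positive probability. If $p\le p^{\mathsf W}$, Part 4 excludes $1$. If $p>p^{\mathsf W}$, Part 2 gives the limit $1$ positive probability. Q.E.D.

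## 5. Recurrence of Short Intervals

The original proof of Theorem 1 also remarks that the intervals the belief can reach are recurrent. We prove this for intervals of any positive length by identifying all limit points. We use Lévy's extension of the Borel–Cantelli lemma: if $A_t\in\mathcal F_t$, then $A_t$ occurs infinitely often almost surely on $\{\sum_t\mathbb P(A_{t+1}\mid\mathcal F_t)=\infty\}$ (Durrett 2019, Theorem 4.3.4).

**PROPOSITION 1.** *Let $\Gamma=\mathsf B$ and $p\le p^{\mathsf B}$. Let $G$ be the closed subgroup of $\mathbb R$ generated by the four values of $\ell$. Almost surely, the set $\Lambda$ of finite subsequential limits of $L_t$ equals $L_0+G$. In particular, any interval of positive length that $b_t$ enters with positive probability is almost surely visited infinitely often.*

*Proof of Proposition 1.* The set $\Lambda$ is closed and contained in $L_0+G$. It is nonempty by Theorem 1.

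Let $J$ be an open interval with rational endpoints, and let $g$ be a value of $\ell$ whose probability as a jump is bounded away from zero on $J$. By Lévy's lemma, infinitely many visits to $J$ almost surely entail infinitely many visits to $J+g$. There are countably many pairs $(J,g)$. So (4) gives $\Lambda+u\subseteq\Lambda$ and $\Lambda-v\subseteq\Lambda$. Likewise, Lemma 1 gives $x+g\in\Lambda$ for every value $g$ of $\ell$ and every $x\in\Lambda$ with $x<-h$.

Thus $H\triangleq\{g:\Lambda+g\subseteq\Lambda\}$ is a closed additive semigroup containing $0$, $u$ and $-v$. It is in fact a group. Indeed, given a nonzero $x\in H$, pick $y\in H$ of the opposite sign. By the pigeonhole principle, there are integers $j,k\ge1$ with $jx+ky$ arbitrarily close to $0$. So $-x$ is a limit of elements $(j-1)x+ky$ of $H$.

Now take $x\in\Lambda$ and a value $g$ of $\ell$, and choose $k\ge0$ with $x-kv<-h$. Then $x-kv+g\in\Lambda$. Since $v\in H$, also $x+g\in\Lambda$. Hence $G\subseteq H$, and $\Lambda=L_0+G$.

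Finally, $G$ is either $\mathbb R$ or discrete. In the first case $L_t$ visits every open interval infinitely often. In the second it visits every point of $L_0+G$ infinitely often and takes no other values. Q.E.D.

## 6. Relaxation of the Ordering of Types

Without Ordering, $u$ or $v$ may be nonpositive, and the condition $p>p^\Gamma$ should be read as $m^\Gamma>0$. Substitution gives $\pi^{\mathsf B}(-,+)>\pi^{\mathsf W}(-,+)$, which is equivalent to $u+v>0$. So (5) still holds. Moreover, by (2), $m^\Gamma>0$ forces $u>0$, and $m^\Gamma\le0$ forces $v>0$. Parts 2–4 of Lemma 4 therefore hold with the same proofs, and Part 1 holds whenever $m^{\mathsf W}\le0$.

The four regimes follow as before:

- If $\Gamma=\mathsf B$ and $m^{\mathsf B}>0$, then $b_t\to1$ almost surely.
- If $\Gamma=\mathsf B$ and $m^{\mathsf B}\le0$, then Parts 3 and 4 and $h\ge C$ show that $L_t$ visits $[-h,h]$ infinitely often. Since $v>0$, Step 2 still gives $\liminf L_t=-\infty$. The belief thus oscillates and is recurrent.
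- If $\Gamma=\mathsf W$ and $m^{\mathsf W}\le0$, then $b_t\to0$ almost surely.
- If $\Gamma=\mathsf W$ and $m^{\mathsf W}>0$, then $b_t$ converges almost surely to a Bernoulli variable that equals $1$ with positive probability.

Ordering thus enters Theorems 1 and 2 only to give $\limsup b_t=1$ and the recurrence of all intervals of length $C$, and to give the Bernoulli limit positive mass at $0$.
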